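# Feedback Control via Integrated Sensing and Communication: Global Optimality and the Value of Silence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers finite-horizon linear-quadratic-Gaussian control of a remote source through a base station that, in each slot, either senses the source or sends it a packet, over Bernoulli links with acknowledgements. Modes and packets may depend arbitrarily on the measurements. The source sees only the packets that reach it, and can therefore also learn from silence. We prove that a globally optimal design always exists, and that it uses a linear predictor shifted by precomputed offsets. For decoupled instances, which include all scalar ones, the offsets vanish whenever communication is at least as reliable as sensing. An order threshold on the estimation mismatch is then globally optimal, with no condition on the value function. Neither hypothesis can be dropped. If sensing is more reliable by any margin and communication is possible at all, ignoring silence can cost an arbitrarily large factor in decoupled instances. Without decoupling, the same happens over perfect links, by a construction based on Besicovitch sets. These two constructions are time-varying and high-dimensional, and use noiseless measurements.

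## I. Introduction

Integrated sensing and communication (ISAC) allows one base station to measure the state of a remote dynamical process and to report the result to that process. When the two functions share a radio, each report displaces a measurement. Soleymani, Assaad, and Baras [1] formulated this tradeoff for linear-quadratic-Gaussian (LQG) control. For tractability, they allowed the mode to depend only on the history of modes and link outcomes. Under an additional condition on the value function, they obtained an order-threshold policy in two estimation covariances.

A base station, however, knows what it has measured. It can tell whether the estimate held by the source is actually wrong, and can keep sensing when it is not. Once it does so, the absence of a packet carries information, and the accuracy of the base station becomes a hidden variable correlated with the state. This paper solves the resulting team problem. In particular, it shows that the ordering of the link reliabilities assumed in [1] is, for decoupled instances, exactly the condition under which silence can always be ignored.

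## II. Related Work

Two lines of research are closest to this study.

*1) Decision-Level ISAC:* Besides [1], switching thresholds have been established for age-of-information objectives [2], [3]. In these works the mode is independent of the measured values, so no signalling occurs.

*2) Event-Triggered Estimation and Control:* When measurements arrive regardless of the transmission decisions, rearrangement arguments give the optimality of symmetric policies. The method appears in Hajek, Mitzel, and Yang [4] and in Lipsa and Martins [5]. It was extended to hidden battery states and isotropic vector sources in [6], and to Markov packet losses in [7]. Scalar control is also studied in [8], and optimality of linear receivers for vector sources is stated in [9], [10]. We do not use the results of [8]–[10]. We borrow the rearrangement method from [4]–[6], the removal of the control inputs from [11], the predictor with offsets from [12], and the decomposition between transmissions from [13]. In none of these models does transmitting cost the encoder a measurement.

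### A. Contributions and Outline

We identify a globally optimal design in every dimension (Theorem 1). For decoupled instances in which communication is at least as reliable as sensing, we reduce it to a linear receiver and a mismatch threshold (Theorem 2). We then construct time-varying instances showing that, if either hypothesis is removed, receivers that ignore silence admit no constant-factor guarantee (Theorems 3 and 4). Section III states the problem, Section IV contains the results and proofs, Section V gives an example, and Section VI concludes.

## III. Problem Statement

### A. System Model

The source evolves as
$$x_{k+1}=A_kx_k+B_ka_k+w_k,\qquad k=0,\dots,N,$$
where $x_k\in\mathbb R^n$, $x_0\sim\mathcal N(m_0,M_0)$, and $w_k\sim\mathcal N(0,W_k)$.

Slot $k$ runs from time $k$ to time $k+1$. In it, the base station senses ($u_k=0$) or communicates ($u_k=1$). The operation succeeds ($\gamma_k=1$) with probability $\lambda_s$ or $\lambda_c$, respectively.

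- Successful sensing, called an *echo*, gives the base station $y_{k+1}=C_{k+1}x_{k+1}+v_{k+1}$, where $v_k\sim\mathcal N(0,R_k)$. Otherwise $y_{k+1}=\varnothing$.
- Successful communication, called a *delivery*, gives the source an unquantised packet $z_{k+1}$. Otherwise $z_{k+1}=\varnothing$.

Initially $y_0=C_0x_0+v_0$ and $z_0=\varnothing$. The initial state, the noises, and the link states are mutually independent. Covariances may be singular.

### B. Decision-Making Problem

The information sets are
$$\mathcal I_k^b=\{y_{0:k},u_{0:k-1},\gamma_{0:k-1}\},\qquad \mathcal I_k^s=\{z_{0:k}\}.$$
A *design* chooses the mode and the packet as measurable functions of $\mathcal I_k^b$, and $a_k$ as a measurable function of $\mathcal I_k^s$. Randomisation cannot help, since one can condition on the random seeds. Writing $|x|_\Omega^2=x^\top\Omega x$, we minimise
$$\Upsilon=\frac1{N+1}\,\mathsf E\Big[\sum_{k=0}^{N+1}|x_k|^2_{\Omega_k^x}+\sum_{k=0}^N\big(|a_k|^2_{\Omega_k^a}+\theta_k(u_k)\big)\Big],$$
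where $\Omega_k^x\succeq0$, $\Omega_k^a\succ0$, $\theta_k(0)=\theta_k^s\ge0$, and $\theta_k(1)=\theta_k^c\ge0$.

In [1], the source is also told the modes and the link outcomes. With measurement-dependent modes, this would supply a free noiseless channel even when $\lambda_c=0$, so we exclude it. The optimal controller of [1] uses only the packets, and that design remains admissible here.

Starting from $S_{N+1}=\Omega_{N+1}^x$, define
$$\Lambda_k=B_k^\top S_{k+1}B_k+\Omega_k^a,\qquad L_k=\Lambda_k^{-1}B_k^\top S_{k+1}A_k,$$
$$\Gamma_k=L_k^\top\Lambda_kL_k,\qquad S_k=\Omega_k^x+A_k^\top S_{k+1}A_k-\Gamma_k.$$

**Definition 1 (Silence-Blind Design).** A design is *silence-blind* if $a_k=-L_k\hat x_k$, where $\hat x_0=m_0$ and $\hat x_{k+1}=A_k\hat x_k+B_ka_k$ whenever $z_{k+1}=\varnothing$. The modes, the packets, and the update made when a packet arrives are arbitrary.

**Definition 2 (Decoupled Instance).** An instance is *decoupled* if $n=1$, or if $M_0$ and all $A_k,C_k,W_k,R_k,\Gamma_k$ are diagonal $n\times n$ matrices.

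The coordinates of a decoupled instance may have different dynamics, and they still interact through the common mode decision.

## IV. Main Results

We begin by reducing control to estimation. With $\dagger$ denoting the pseudoinverse, let $\Phi_k(Q)=A_kQA_k^\top+W_k$ and
$$\Psi_k(Q)=\Phi-\Phi C_{k+1}^\top(C_{k+1}\Phi C_{k+1}^\top+R_{k+1})^\dagger C_{k+1}\Phi,\qquad \Phi=\Phi_k(Q).$$
Set $d_0=m_0$, $d_{k+1}=A_kd_k+B_ka_k$, and $\xi_k=x_k-d_k$. The process $\xi$ is unaffected by the controls.

**Proposition 1.** *Under any design, $x_k$ given $\mathcal I_k^b$ is Gaussian, with mean $\check x_k$ and covariance $Q_k$. After an echo,*
$$\check x_{k+1}=A_k\check x_k+B_ka_k+\nu_k,\qquad Q_{k+1}=\Psi_k(Q_k),$$
*where $\nu_k$ is conditionally $\mathcal N(0,\Phi_k(Q_k)-\Psi_k(Q_k))$. Otherwise $\nu_k$ is absent and $Q_{k+1}=\Phi_k(Q_k)$.*

*Moreover, there are $\mathcal I_k^s$-measurable estimates $\hat\xi_k$ such that $(N+1)\Upsilon\ge\Upsilon_0+J$, where*
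$$\Upsilon_0=\mathsf E|x_0|_{S_0}^2+\sum_{k=0}^N\operatorname{tr}(S_{k+1}W_k),\qquad J=\mathsf E\sum_{k=0}^N\big(|\xi_k-\hat\xi_k|_{\Gamma_k}^2+\theta_k(u_k)\big).$$
*For a controller of the form $a_k=-L_k(d_k+\hat\xi_k)$, equality holds with its own estimates.*

*Proof:* The base station knows which of its packets arrived, so $a_k$, $d_k$, and $u_k$ are $\mathcal I_k^b$-measurable. The first claim follows by induction from Gaussian conditioning. Completing squares gives
$$(N+1)\Upsilon=\Upsilon_0+\mathsf E\sum_{k=0}^N\big(|a_k+L_kd_k+L_k\xi_k|_{\Lambda_k}^2+\theta_k(u_k)\big),$$
where both sides are infinite if some $a_k$ is not square integrable. This proves the equality claim. For the inequality, choose $\hat\xi_k$ so that $-L_k\hat\xi_k$ is the $\Lambda_k$-orthogonal projection of $a_k+L_kd_k$ onto the range of $L_k$. ∎

Note that $Q_k$ takes finitely many values, since it is determined by the slots in which echoes occurred. Define the linear predictor $\hat x_k$ and the *mismatch* $e_k=\check x_k-\hat x_k$ by
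$$\hat x_0=m_0,\qquad \hat x_{k+1}=A_k\hat x_k+B_ka_k+u_k\gamma_kA_ke_k.\tag{1}$$
Then $e_0\sim\mathcal N(0,M_0-Q_0)$.

For a sequence of *offsets* $c=(c_k,\dots,c_N)$ in $\mathbb R^n$, put $V_{N+1}=U_{N+1}=0$ and
$$\begin{aligned}
V_k(e,Q;c)&=\operatorname{tr}(\Gamma_kQ)+|e-c_k|_{\Gamma_k}^2+\min\{F_k^s,F_k^c\},\\
F_k^s&=\theta_k^s+\lambda_sY_k+(1-\lambda_s)X_k,\\
F_k^c&=\theta_k^c+\lambda_cU_{k+1}(\Phi_k(Q))+(1-\lambda_c)X_k,\\
U_k(Q)&=\inf_{c'}V_k(0,Q;c').
\end{aligned}\tag{2}$$
Here
$$X_k=V_{k+1}(A_ke,\Phi_k(Q);c),\qquad Y_k=\mathsf E\,V_{k+1}(A_ke+\nu,\Psi_k(Q);c),$$
with $\nu\sim\mathcal N(0,\Phi_k(Q)-\Psi_k(Q))$, and $V_{k+1}$ ignores the entry $c_k$. Let $\Delta_k(e,Q;c)=F_k^s-F_k^c$.

**Theorem 1.** *In every instance, the infima in (2) are attained, and*
$$(N+1)\min\Upsilon=\Upsilon_0+\min_c\mathsf E\,V_0(e_0,Q_0;c).\tag{3}$$
*A globally optimal design sends $(\check x_k,Q_k)$ and uses*
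$$u_k=\mathbb 1\{\Delta_k(e_k,Q_k;c)\ge0\},\qquad a_k=-L_k(\hat x_k+c_k).$$
*Initially $c$ is a minimiser in (3). When a packet arrives at time $j$, both parties replace $c$ by an agreed minimiser of $V_j(0,Q_j;\cdot)$.*

**Theorem 2.** *Suppose that the instance is decoupled and $\lambda_c\ge\lambda_s$. Then all offsets in Theorem 1 can be taken to be zero. Thus $U_k(Q)=V_k(0,Q;0)$, and the silence-blind design*
$$u_k=\mathbb 1\{\Delta_k(e_k,Q_k;0)\ge0\},\qquad a_k=-L_k\hat x_k$$
*is globally optimal. Under this design, $\hat x_k=\mathsf E[x_k\mid\mathcal I_k^s]$.*

*If this policy communicates at $(e,Q)$, it also communicates at $(e',Q)$ whenever each coordinate of $e'$ is at least as large in absolute value as that of $e$. For $n=1$, it communicates exactly when $|e_k|\ge\tau_k(Q_k)$, for some $\tau_k(Q)\in[0,\infty]$.*

Note that Theorem 2 places no condition on stability, sensing accuracy, or the ordering of the mode costs. The realised mismatch takes the place of the source covariance used in [1]. The next two results show that both hypotheses are needed.

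**Theorem 3.** *Let $0<\lambda_c<\lambda_s\le1$.*

*(i) There is a scalar instance in which the infimum of $\Upsilon$ over silence-blind designs exceeds $\min\Upsilon$.*

*(ii) For every $\rho>0$, there is a decoupled instance with zero mode costs in which every silence-blind design has $\Upsilon>\rho\min\Upsilon$.*

**Theorem 4.** *Let $\lambda_s=\lambda_c=1$. For every $\rho>0$, there is an instance with zero mode costs in which every silence-blind design has $\Upsilon>\rho\min\Upsilon$.*

Hence, for positive link reliabilities, the worst-case factor lost by ignoring silence in decoupled instances is exactly $1$ if $\lambda_c\ge\lambda_s$, and is infinite otherwise. The instances in Theorems 3 and 4 have time-varying matrices and noiseless measurements. The scalar one also has time-varying mode costs, and sensing may be the dearer mode in its first slot. The dimensions and horizons of the others grow with $\rho$.

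### A. The Optimal Design

*Proof of Theorem 1:* The proof has three steps.

*Step 1 (lower bound).* Backward induction in (2) shows that $V_k$ is nonnegative, continuous in $(e,c)$, and of at most quadratic growth. It also shows that $V_k$ is unchanged if a vector $b$ is subtracted from $e$ and $A_{t-1}\cdots A_kb$ is subtracted from each $c_t$. Taking $b=e$ gives
$$V_k(e,Q;c)\ge U_k(Q).\tag{4}$$

Fix a design, take its estimates from Proposition 1, and put $\check\xi_k=\check x_k-d_k$. Let $c^{(k)}$ list the estimates that the source would produce at times $k,\dots,N$ if it had received $z_{0:k}$ and nothing afterwards. This sequence is $\mathcal I_k^b$-measurable. Set $Z_k=V_k(\check\xi_k,Q_k;c^{(k)})$.

If slot $k$ has no delivery, then $c^{(k+1)}$ is the tail of $c^{(k)}$. If it has one, then $Z_{k+1}\ge U_{k+1}(\Phi_k(Q_k))$ by (4). For either mode, therefore,
$$Z_k\le\operatorname{tr}(\Gamma_kQ_k)+|\check\xi_k-\hat\xi_k|_{\Gamma_k}^2+\theta_k(u_k)+\mathsf E[Z_{k+1}\mid\mathcal I_k^b].\tag{5}$$
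The first two terms on the right sum to $\mathsf E[|\xi_k-\hat\xi_k|_{\Gamma_k}^2\mid\mathcal I_k^b]$. Iterating yields
$$J\ge\mathsf E\,V_0(e_0,Q_0;c^{(0)}),\tag{6}$$
where $c^{(0)}$ is deterministic.

*Step 2 (attainment).* For fixed $c$, (2) is the dynamic programme of a decision problem that ends at the first delivery, with terminal charge $U$. Let $H_t$ be the event that it has not ended by time $t$. For a fixed policy, the cost depends on $c$ only through
$$\sum_t\mathsf E\big[|e_t-c_t|_{\Gamma_t}^2\mathbb 1_{H_t}\big].$$

Take a minimising sequence of offsets and policies, with $c_t$ in the range of $\Gamma_t$. Pass to a subsequence along which each $c_t$ converges or tends to infinity in norm. The fourth moments of $e_t$ are bounded uniformly over policies, because its Gaussian increments have finitely many possible covariances.

If $c_t$ diverges, boundedness of the cost forces $\Pr(H_t)\to0$. Then $\mathsf E[|e_t|_{\Gamma_t}^2\mathbb 1_{H_t}]\to0$ by the Cauchy–Schwarz inequality, so replacing $c_t$ by zero increases the cost by at most $o(1)$. We obtain a bounded minimising sequence, and continuity gives a minimiser. The argument applies both to $U_k$ and to (3).

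*Step 3 (achievability).* The stated design is admissible, since a packet arriving at time $j$ determines $Q_j=\Phi_{j-1}(Q_{j-1})$. Under it, $\check\xi_k-\hat\xi_k=e_k-c_k$. The next mismatch is $A_ke_k+\nu_k$ after an echo, zero after a delivery, and $A_ke_k$ otherwise. Thus $Z_k=V_k(e_k,Q_k;c)$, evaluated at the current offsets, satisfies (5) with equality. Proposition 1 now gives (3). ∎

### B. When Silence Can Be Ignored

The proof of Theorem 2 uses an order between functions. Single out one coordinate and write $e=(t,e')$. For a Borel set $I\subset\mathbb R$, let $I^*$ be the centred interval of the same measure. All functions $f,g$ below are continuous, bounded below, and of at most quadratic growth.

**Definition 3 (Rearrangement Order).** We write $f\sqsupseteq g$ if, for every $e'$, the function $g(\cdot,e')$ is even and nondecreasing on $[0,\infty)$, and
$$\int_If(t,e')\,dt\ge\int_{I^*}g(t,e')\,dt\quad\text{for every bounded Borel set }I.$$

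**Lemma 1.** *If $f\sqsupseteq g$, then $f(0,e')\ge g(0,e')$. The order is preserved by nonnegative linear combinations, and by applying any of the following operations to both functions:*

*(a) composition with a diagonal matrix;*

*(b) taking the minimum with a constant;*

*(c) convolution with a centred Gaussian law of diagonal covariance.*

*Proof:* The first claim follows by shrinking $I=[-r,r]$ to a point. Linear combinations are immediate. Part (a) follows by a change of variables, or from the first claim if the relevant diagonal entry is zero. We now suppress $e'$.

For (b), let $\kappa$ be the constant and $I_1=\{t\in I:f(t)\le\kappa\}$. Then
$$\int_I\min\{f,\kappa\}\ge\int_{I_1^*}g+\kappa\,|I^*\setminus I_1^*|\ge\int_{I^*}\min\{g,\kappa\}.$$

For (c), convolution in $e'$ averages the defining inequalities. It remains to convolve in $t$ with a Gaussian density $\varphi$, and we may assume $f,g\ge0$.

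The density $\varphi$ is a mixture of uniform densities on intervals $[-r,r]$. Convolving $g$ with one of these gives an even function with derivative $(g(t+r)-g(t-r))/(2r)\ge0$ for $t\ge0$. Hence $g*\varphi$ has the required shape.

Put $h=\mathbb 1_I*\varphi$ and $h_0=\mathbb 1_{I^*}*\varphi$, and let $h^*$ be the symmetric decreasing rearrangement of $h$. Applying the hypothesis to the superlevel sets of $h$ gives $\int fh\ge\int gh^*$.

Riesz's inequality [14, Ch. 3] states that, for nonnegative integrable $f_1,f_2,f_3$, the integral $\iint f_1(t)f_2(t-s)f_3(s)\,ds\,dt$ does not decrease when all three functions are so rearranged. It implies that $h^*$ has no more mass than $h_0$ on any centred interval. Both have total mass $|I|$, and the superlevel sets of $g$ are complements of centred intervals. Therefore
$$\int_If*\varphi=\int fh\ge\int gh^*\ge\int gh_0=\int_{I^*}g*\varphi.\qquad∎$$

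*Proof of Theorem 2:* All covariances that occur in (2) are diagonal.

*Step 1 (the Bellman equation as a truncation).* Rearranging (2) gives
$$\min\{F_k^s,F_k^c\}=\theta_k^s+(1-\lambda_c)X_k+\min\big\{(\lambda_c-\lambda_s)X_k+\lambda_sY_k,\ \kappa_k(Q)\big\},\tag{7}$$
where $\kappa_k(Q)=\theta_k^c-\theta_k^s+\lambda_cU_{k+1}(\Phi_k(Q))$ depends on neither $e$ nor $c$. The coefficients of $X_k$ and $Y_k$ are all nonnegative precisely because $\lambda_c\ge\lambda_s$.

*Step 2 (removing the offsets).* Let $c^\circ$ be obtained from $c$ by setting the chosen coordinate of every offset to zero. We claim that
$$V_k(\cdot,Q;c)\sqsupseteq V_k(\cdot,Q;c^\circ).\tag{8}$$
This is trivial for $k=N+1$. If it holds at $k+1$, Lemma 1(a) and (c) give the same relation for $X_k$ and $Y_k$. By (7) and Lemma 1(b), it then holds for $\min\{F_k^s,F_k^c\}$. It holds for the stage cost because $\Gamma_k$ is diagonal and $\int_I(t-b)^2dt\ge\int_{I^*}t^2dt$ for every $b$. Adding these proves (8).

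Evaluating (8) at zero, and treating the coordinates one after another, gives $V_k(0,Q;c)\ge V_k(0,Q;0)$. Convolving first with the law of $e_0$ shows in the same way that $c=0$ is a minimiser in (3). Optimality follows from Theorem 1.

*Step 3 (structure).* By (8) and Lemma 1, the function
$$\Delta_k(e,Q;0)=(\lambda_c-\lambda_s)X_k+\lambda_sY_k-\kappa_k(Q)$$
is even in each coordinate of $e$ and nondecreasing in its absolute value. It is also continuous, which proves the threshold claims.

Finally, reverse the signs of all innovations since the last delivery, including $e_0$ if there has been none. This preserves their law, the modes, and $z_{0:k}$, while reversing $e_k$. Hence $\mathsf E[e_k\mid\mathcal I_k^s]=0$, and $\hat x_k$ is the conditional mean. ∎

### C. When Sensing Is More Reliable

In the remaining proofs $A_k=I$, and we prescribe the matrices $\Gamma_k\succeq0$ directly. To realise them, fix $\eta>0$ and set
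$$S_k=\eta I+\sum_{t<k}\Gamma_t,\qquad B_k=(S_k^{-1}-S_{k+1}^{-1})^{1/2},$$
with $\Omega_k^a=I$ and $\Omega_k^x=0$ for $k\le N$, and $\Omega_{N+1}^x=S_{N+1}$. The Riccati recursion becomes $S_k=(S_{k+1}^{-1}+B_kB_k^\top)^{-1}$, which holds, and it gives $\Gamma_k=S_{k+1}-S_k$.

Call such an instance *static* if also $m_0=0$, $M_0=I$, and all noises and mode costs are zero. Then $\xi_k$ is a fixed standard Gaussian vector. A linear function of it is *visible in slot $k$* if it is a row of $C_{k+1}$. A silence-blind estimate starts at zero and stays constant between packets. Since $\Upsilon_0=\eta n$ can be made arbitrarily small, it suffices to compare values of $J$.

*Proof of Theorem 3(i):* Take $m_0=0$, $M_0=1$, $W_0=\sigma^2$, $C_0=C_1=1$, $\Gamma_1=\varepsilon$, and $\Gamma_N=1$, with $N\ge2$. All other $W_k,C_k,\Gamma_k$ and all $R_k$ vanish. For $k\ge1$, set $\theta_k^s=0$ and $\theta_k^c=\lambda_c$.

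In each of the slots $1,\dots,N-1$, the recursion (2) applies the map $v\mapsto\min\{v,\lambda_c+(1-\lambda_c)v\}$ to the mismatch cost. With $\delta=(1-\lambda_c)^{N-1}$, this gives
$$V_1(e,Q;0)=(1+\varepsilon)Q+(\varepsilon+\delta)e^2+(1-\delta)\min\{e^2,1\}.$$
Let $\psi(e)=\mathsf E\min\{(e+w_0)^2,1\}$, so that $|\psi'|\le1/\sigma$. The even function $\Delta(e)=\Delta_0(e,0;0)$ is smooth near $1/2$, and
$$\Delta'(1/2)=\lambda_c(\varepsilon+\delta)+(1-\delta)\big[\lambda_s\psi'(1/2)-(\lambda_s-\lambda_c)\big].$$
For large $\sigma$ and $N$, this is negative at $\varepsilon=0$. Choose $\varepsilon>0$ to make it zero, and then choose $\theta_0^s,\theta_0^c\ge0$ so that $\Delta(1/2)=0$.

Now take $c_1=t>0$ and all other offsets zero. This adds $\varepsilon(t^2-2te)$ to $F_0^s$, and $1-\lambda_c$ times that amount to $F_0^c$. We average over $\pm e_0$ using the identity
$$\tfrac12\big(\min\{\Delta-b,0\}+\min\{\Delta+b,0\}\big)-\min\{\Delta,0\}=-\tfrac12(|b|-|\Delta|)^+,$$
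and obtain
$$\mathsf EV_0(e_0,0;c)-\mathsf EV_0(e_0,0;0)\le\varepsilon t^2-\tfrac12\mathsf E\big(2\lambda_c\varepsilon t|e_0|-|\Delta(e_0)|\big)^+.$$
Since $\Delta(e)=O((e-1/2)^2)$ near $1/2$, the last expectation is at least a positive multiple of $t^{3/2}$ for small $t$. The difference is therefore negative for small $t$. Every silence-blind design has $c^{(0)}=0$, so (6) and (3) complete the proof. ∎

*Proof of Theorem 3(ii):* The idea is to make the base station collect echoes, while letting it encode a value in the time at which it does so.

*Step 1 (a static instance).* Fix integers $M$, $K$, and $\ell>MK$. Put $t_i=i\ell$ and $T=t_M$, and take $N>T$. Call $D\subseteq\{0,\dots,T-1\}$ *poor* if
$$|D\cap[0,t_i)|<iK\quad\text{for all }i=1,\dots,M.$$
Subsets of poor sets are poor, and there are at most $(T+1)^{MK}$ poor sets.

The state has a coordinate $s$, measured at time zero, and a coordinate $\zeta_D$ for each poor $D$. The coordinate $\zeta_D$ is visible exactly in the slots of $\{0,\dots,T-1\}\setminus D$. Let $E$ be the set of echo slots before time $T$. Then some $\zeta_D$ remains unseen if and only if $E$ is poor.

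Put $\kappa=\lambda_s/(\lambda_s-\lambda_c)>1$. At time $t_i$, $1\le i\le M$, give the squared error in $s$ the weight $(1-\lambda_c)^{-t_i}\kappa^{-iK}$. At time $N$, give the squared error in each $\zeta_D$ the weight $(1-\lambda_c)^{-T}$. All other weights are zero. This instance is decoupled.

*Step 2 (a change of measure).* Let $n_t$ count the echoes before time $t$, and let $H_t$ be the event that no packet has arrived by time $t$. Under any design,
$$Z_t=\mathbb 1_{H_t}(1-\lambda_c)^{-t}\kappa^{-n_t}$$
is a martingale for $\mathcal I_t^b$, because $1-\lambda_s+\lambda_s/\kappa=1-\lambda_c$. Let $\tilde{\mathsf E}$ denote expectation under the law with density $Z_T$. Under this law, $s$ is still standard Gaussian and no delivery occurs by time $T$. Each sensing slot yields an echo with conditional probability $(\lambda_s-\lambda_c)/(1-\lambda_c)>0$.

A silence-blind design estimates $s$ by zero on $H_t$, and an unseen $\zeta_D$ has conditional variance one. Thus
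$$J\ge\tilde{\mathsf E}\Big[\sum_{i=1}^M\kappa^{n_{t_i}-iK}s^2+\kappa^{n_T}\mathbb 1\{E\text{ is poor}\}\Big]\ge\mathsf E\min\{s^2,1\}>\tfrac12.\tag{9}$$

*Step 3 (a signalling design).* Given $\varepsilon>0$, choose $M$, points $b_1,\dots,b_M$, and a quantiser $i(s)$ with $\mathsf E(s-b_{i(s)})^2<\varepsilon$. The base station acts in three phases:

1. It communicates until the first delivery or time $t_{i(s)-1}$, whichever comes first.
2. It senses until its set of echoes is no longer poor, or until time $T$.
3. It communicates in all remaining slots.

The source uses the latest estimate received, or zero if there is none, except that on $H_{t_j}$ it estimates $s$ at time $t_j$ by $b_j$. The cost due to $s$ is
$$\sum_{j=1}^M\tilde{\mathsf E}\big[\kappa^{n_{t_j}-jK}(s-b_j)^2\big].$$
Always $n_{t_j}\le MK$. As $\ell\to\infty$, with probability tending to one under the changed law, $n_{t_j}=0$ for $j<i(s)$ and $n_{t_j}=i(s)K$ for $j\ge i(s)$. The limiting cost is thus at most $\varepsilon+\kappa^{-K}\sum_j\mathsf E(s-b_j)^2$. Fix $K$ so that this is below $2\varepsilon$.

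The first phase has length at most $T-\ell$, and has length $r$ with probability at most $(1-\lambda_c)^{r-1}$. For $E$ to be poor, the next $T-r$ slots must all be sensing slots and contain fewer than $MK$ echoes. This has conditional probability at most $(T+1)^{MK}(1-\lambda_s)^{T-r-MK}$. Summing over $r$ and $D$, the unseen coordinates cost at most
$$(T+1)^{2MK+1}(1-\lambda_c)^{-MK-1}\Big(\frac{1-\lambda_s}{1-\lambda_c}\Big)^{\ell-MK},$$
which tends to zero as $\ell\to\infty$.

The coordinates $\zeta_D$ that were seen incur a cost only if the last $N-T$ transmissions all fail. Choosing $\ell$ and then $N$ large gives $J<3\varepsilon$. Since $\varepsilon$ is arbitrary, comparison with (9) proves the claim. ∎

### D. Coupled Instances

*Proof of Theorem 4:* The construction uses the fact that offsets can translate thin strips into a Besicovitch arrangement, whereas a constant estimate makes all the strips pass through one point. Fix $K\ge1$, choose an integer $m$ with $6K^4/\sqrt m\le1/400$, and put $M=m^m$.

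*Step 1 (strips).* We use Sawyer's construction, as presented in [15]. For $j=1,\dots,M$, expand $\alpha_j=(j-1)/M=\sum_{i=1}^m\delta_im^{-i}$ in base $m$, and put $b_j=-\sum_i\frac{i-1}m\delta_im^{-i}\in[-1,0]$. Define
$$T_j=\{(p,q):0\le p\le1,\ |q-\alpha_jp-b_j|\le1/M\}.$$
For $p\in[(l-1)/m,l/m]$, consider
$$\alpha_jp+b_j=\sum_i\Big(p-\frac{i-1}m\Big)\delta_im^{-i}.$$
The sum over $i<l$ takes at most $m^{l-1}$ values as $j$ varies. The rest has absolute value at most $\sum_{i\ge l}(i-l+1)m^{-i}\le4m^{-l}$. The section of $\bigcup_jT_j$ at $p$ is therefore covered by $m^{l-1}$ intervals of length $10m^{-l}$. Hence the union has area at most $10/m$, although each strip has area $2/M$.

*Step 2 (a static instance).* Put $r_1=1$ and $r_j=\sum_{i<j}r_i(9M^2+r_i^2)$ for $j\ge2$. Nothing is measured at time zero. There are $\ell$ consecutive stages, followed by one final slot.

Each stage has its own coordinates $(p,q,g,s)$ and slots numbered $0,\dots,M+2$. The coordinates $p,q,g$ are visible only in slot $0$, and $s$ only in slot $2$. Let tildes denote estimation errors. The *loss* of the stage is the sum of $m\tilde g^2$, charged at the end of slot $1$, and
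$$\phi_j=r_j\big[M^2(\tilde q-\alpha_j\tilde p)^2+r_j^2\tilde s^2\big],$$
charged at the end of slot $j+2$ for $j=1,\dots,M$. Each loss enters $J$ with factor $1/\ell$. The *score* of the stage is
$$\sum_{j=1}^Mr_j\,\mathbb 1\{\text{slots }0,\dots,j+2\text{ are all used for sensing}\}.$$

We enforce a high total score by secret sharing. Let $\mathcal G$ consist of the sets $D$ of stage slots such that sensing exactly in $D$ gives total score at least $\ell/100$. This family is closed under supersets. Add a coordinate $\zeta$, and coordinates $\omega_{D,k}$ for $D\in\mathcal G$ and $k\in D$. For each such pair, make
$$\zeta+\sigma\Big(\omega_{D,k}-\frac1{|D|}\sum_{i\in D}\omega_{D,i}\Big)$$
visible in slot $k$.

Let $E$ be the set of stage slots used for sensing. If $E\in\mathcal G$, averaging the outputs indexed by $D=E$ reveals $\zeta$. If $E\notin\mathcal G$, every group of outputs is incomplete. The observed masks then have covariance $\sigma^2$ times a fixed nonsingular matrix, so the conditional variance of $\zeta$ tends to one as $\sigma\to\infty$. Fix $\sigma$ so that this variance is at least $1/2$ for every $E\notin\mathcal G$. Give the squared error in $\zeta$ the weight $K^2$ at the end of the final slot.

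*Step 3 (a signalling design).* In each stage, let $j^\star$ be the largest $j$ with $(p,q)\in T_j$ and $|s|\le1/r_j$, or zero if there is none. The base station communicates in slot $1$ if $(p,q)\notin\bigcup_jT_j$, and in slot $j^\star+3$ if $j^\star<M$. It senses in all other stage slots and communicates in the final slot.

The source uses the latest estimate received, or zero if there is none, with one exception. If no packet has arrived in the current stage when $\phi_j$ is charged, it estimates $(p,q,s)$ by $(0,b_j,0)$.

The expected loss due to $g$ is at most $m(10/m)/(2\pi)<2$. We have $\phi_j=0$ for $j>j^\star$. If $j^\star\ge1$, then $\phi_{j^\star}\le2r_{j^\star}$ and $\phi_i\le r_i(9M^2+r_i^2)$ for $i<j^\star$, so $\sum_j\phi_j\le3r_{j^\star}$. Let
$$\mu=\sum_jr_j\Pr\big((p,q)\in T_j,\ |s|\le1/r_j\big).$$
The $j$th event has volume $4/(Mr_j)$, and on it $p^2+q^2+s^2\le6$. Hence
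$$0.012<4(2\pi)^{-3/2}\exp(-3)\le\mu\le4(2\pi)^{-3/2}<1/3.$$
Each stage thus has expected loss at most $2+3\mu<3$, and expected score at least $\mu$. The scores are independent and identically distributed, so $\Pr(E\notin\mathcal G)\to0$ as $\ell\to\infty$. For large $\ell$,
$$J\le3+K^2\Pr(E\notin\mathcal G)\le4.\tag{10}$$

*Step 4 (silence-blind designs).* Condition on the history at the start of a stage. The estimate is now fixed until the first packet of that stage. The errors $\tilde p,\tilde q,\tilde g,\tilde s$ relative to this estimate are independent, and each has density at most $1/2$. No score is earned in the stage after a packet is sent. With $\phi_j$ evaluated at these errors,
$$\text{score}-\frac{\text{loss}}{K^2}\le\mathbb 1\{\text{slots }0,1\text{ are used for sensing}\}\Big[\sum_j\Big(r_j-\frac{\phi_j}{K^2}\Big)^+-\frac{m\tilde g^2}{K^2}\Big].$$
The indicator does not depend on $s$. The $j$th summand is at most $r_j$, and it vanishes unless $|\tilde s|\le K/r_j$ and $|\tilde q-\alpha_j\tilde p|\le K/M$. Let $X$ count the indices satisfying the latter inequality. Integrating over $s$ and then over $g$ gives
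$$\mathsf E\Big[\text{score}-\frac{\text{loss}}{K^2}\Big]\le\mathsf E\Big(KX-\frac{m\tilde g^2}{K^2}\Big)^+\le\frac{K^{5/2}}{\sqrt m}\,\mathsf EX^{3/2}.$$

The slopes are spaced by $1/M$, so $X\le1+2K/|\tilde p|$. The density bound gives $\mathsf E[X\mid\tilde p]\le K$ and $\mathsf E|\tilde p|^{-1/2}\le3$. Therefore $\mathsf EX^{3/2}\le K(1+3\sqrt{2K})\le6K^{3/2}$, and every stage satisfies
$$\mathsf E[\text{loss}]\ge K^2\big(\mathsf E[\text{score}]-1/400\big).\tag{11}$$

If $\Pr(E\notin\mathcal G)\ge1/2$, the error in $\zeta$ gives $J\ge K^2/4$. Otherwise the expected total score is at least $\ell/200$, and (11) gives $J\ge K^2/400$. Since $K$ is arbitrary, comparison with (10) completes the proof. ∎

## V. Illustrative Example

Consider the parameters used in [1]: $A=0.9$, $B=C=1$, $W=0.3$, $R=0.1$, unit cost weights, and $(\lambda_s,\lambda_c)=(0.8,0.85)$. Theorem 2 applies for every horizon and all mode costs.

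For $N=1$, the solution is explicit. We have $\Gamma_1=0.405$ and
$$\Delta_0(e,Q;0)=\beta e^2-\bar\theta,\qquad\beta=\lambda_c\Gamma_1A^2\approx0.279,\qquad\bar\theta=\theta_0^c-\theta_0^s.$$
Take $M_0=1$, so that $\mathsf Ee_0^2=10/11$, and let $\bar\theta=10\beta/11$. The part of $J$ affected by the first mode is $\mathsf E[(1-u_0)\beta e_0^2+u_0\bar\theta]$. It equals $\bar\theta$ for every covariance-based policy. The optimal policy communicates when $|e_0|\ge\sqrt{10/11}$, and reduces this part to approximately $0.516\,\bar\theta$. The restriction to covariance-based policies thus loses optimality already at this horizon.

## VI. Conclusion

We have solved the finite-horizon ISAC control problem with measurement-dependent modes, arbitrary packets, and a source that observes only its received packets. A linear predictor with precomputed offsets is always optimal. For decoupled instances with $\lambda_c\ge\lambda_s$, the offsets disappear and the base station follows an order threshold on the mismatch. When either hypothesis is removed, ignoring silence can cost an unbounded factor. The size of this loss for low-dimensional time-invariant sources, and the average-cost problem, remain open.
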